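# AN APPROXIMATE MAX-FLOW MIN-CUT THEOREM FOR CONCURRENT BALANCED FLOWS IN UNDIRECTED NETWORKS WITH AN ARBITRARY COMMON BALANCING RATE FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract** A flow is balanced if no edge carries more than a prescribed fraction of its value. For one commodity, the maximum balanced flow is determined by a cut condition. We consider $k$ commodities sharing an undirected network with $m$ edges, where the rates of each commodity are a multiple of one arbitrary positive function on the edges. We prove that the corresponding cut condition determines the maximum concurrent balanced flow within a factor $O(\log^5(2k)\log(2m))$. The rates are met exactly, and the factor does not depend on the rates, capacities or demands. For rational data, a cut certifying a bound of this order is found in deterministic polynomial time.

## 1. Introduction

Balanced flows go back to M. Minoux [17], who wanted the failure of one telephone line to interrupt only a fixed fraction of the calls between two cities. A. Nakayama [18] computed a maximum balanced flow with a constant rate by a sequence of minimum cut computations. Each of his cuts consists of two kinds of arcs, those limited by their capacity and those limited by the rate. A telephone network, however, serves many pairs of cities at once. The pairs share the capacities, while each needs its own guarantee against failure. We ask whether cuts still explain how much traffic such a network can carry.

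Without balancing constraints, the answer for undirected networks is the theorem of T. Leighton and S. Rao [15], N. Linial, E. London and Y. Rabinovich [16], and Y. Aumann and Y. Rabani [2]. The maximum concurrent flow of $k$ commodities is within a factor $O(\log k)$ of the cut bound, and this order is best possible. In directed networks the gap can be polynomial [7], so we treat undirected networks only.

Balanced flows with the constant rate $1/h$, for an integer $h$, are known as $h$-route flows [1], [12]. For several commodities they have been compared with $h$-route cuts, that is, edge sets whose removal leaves fewer than $h$ edge-disjoint paths for each pair. C. Chekuri and S. Khanna [6] and S. Barman and S. Chawla [3] obtained polylogarithmic bounds for $h=2$. The work closest to ours is that of P. Kolman and C. Scheideler. For $h\le3$ they showed that the minimum $h$-route cut lies between $v^*/h$ and $O(v^*\log^4k)$, where $v^*$ is the maximum total flow, and they gave a sparsest cut version [14]. For a single source they obtained a bound exponential in $h$ [13]. For general $h$ and general pairs, J. Chuzhoy et al. [8] and G. Guruganesh, L. Sanità and C. Swamy [11] gave approximation algorithms which assume unit capacities or relax the number of routes.

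On the other hand, the capacity of a minimum $h$-route cut leaves the flow value uncertain by a factor of order $h$, even for one commodity (Example 1). No comparison with this capacity can therefore be accurate for small rates. We use instead the cut condition that is exact for one commodity, which measures how much traffic is forced onto an edge set.

We prove that this condition is sufficient up to a factor $O(\log^5(2k)\log(2m))$. The balancing rate function is any positive real function, and each commodity may multiply it by its own constant. As in Minoux's model, there are no lower bounds and no additive terms in the balancing constraints. Since the rates are not relaxed at all, the theorem also applies when every pair must use a *maximum* flow of a common network (Corollary 8). It further yields a duality of the Kolman–Scheideler type for every $h$, with a larger polylogarithmic factor (Corollary 9).

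## 2. Maximum Concurrent Balanced Flow Problem

Let $G=(V,E)$ be an undirected graph with $m\ge1$ edges, parallel edges being allowed. We are given a positive capacity function $c$ and a positive balancing rate function $\alpha$ on $E$. Commodity $i$ $(1\le i\le k)$ has distinct terminals $s_i,t_i$, a demand $d_i>0$ and a rate multiplier $r_i>0$. Flows are signed with respect to a fixed orientation of the edges. The problem (P) is to maximize $y\ge0$ subject to

$$f_i\ \text{is a flow of value }yd_i\text{ from }s_i\text{ to }t_i\qquad(1\le i\le k),\tag{1}$$

$$\sum_i|f_i(e)|\le c(e)\qquad(e\in E),\tag{2}$$

$$|f_i(e)|\le r_i\alpha(e)\,yd_i\qquad(e\in E,\ 1\le i\le k).\tag{3}$$

This is a linear program. Let $y^*$ be its optimal value.

We write $x^+=\max(x,0)$ and $c(F)=\sum_{e\in F}c(e)$, and likewise for other functions. Let $\delta(S)$ be the set of edges with exactly one end in $S$. For $F\subseteq E$ put

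$$\lambda_i(F)=\min\{\alpha(\delta(S)\setminus F):s_i\in S,\ t_i\notin S\},\qquad L(F)=\sum_i d_i\bigl(1-r_i\lambda_i(F)\bigr)^+ .$$

The *cut condition* for $y$ is that $yL(F)\le c(F)$ for all $F$. The largest such $y$ is

$$y^\circ=\min\{c(F)/L(F):F\subseteq E,\ L(F)>0\}.$$

**Proposition 1.** We have $y^*\le y^\circ$, with equality if $k=1$.

*Proof:* Let $f_i$ have value $v_i$ and satisfy $|f_i|\le r_i\alpha v_i$. Considering a set $S$ that attains $\lambda_i(F)$, we get

$$\sum_{e\in F}|f_i(e)|\ge v_i\bigl(1-r_i\lambda_i(F)\bigr)^+.\tag{4}$$

Summation over $i$ gives $y^*\le y^\circ$.

Let $k=1$ and $v=y^\circ d_1$. For a set $S$ separating the terminals, apply the cut condition to $F=\{e\in\delta(S):c(e)\le r_1\alpha(e)v\}$, which corresponds to the set $K''$ of [18]. We obtain $\sum_{e\in\delta(S)}\min(c(e),r_1\alpha(e)v)\ge v$. The max-flow min-cut theorem now gives a balanced flow of value $v$. □

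Define the integers

$$a=(\lceil\log_{4/3}k\rceil+1)^2,\qquad b=2(\lceil\log_2k\rceil+4),\qquad \rho=16a^2b\,(\lceil\log_2m\rceil+4).$$

Thus $\rho=O(\log^5(2k)\log(2m))$. Our main result is the following.

**Theorem 2.** For every instance of (P),

$$y^*\le y^\circ\le\rho\,y^*.$$

For rational data, a set $F$ with $L(F)>0$ and $c(F)/L(F)\le2\rho y^*$ can be found in deterministic polynomial time.

If $r_i\lambda_i(\emptyset)<1$ for some $i$, then $F=\emptyset$ shows that $y^*=y^\circ=0$. In the proof we therefore assume $r_i\lambda_i(\emptyset)\ge1$ for all $i$, so that $y^*>0$.

**Proposition 3.** There are lengths $\ell:E\to\mathbb R_+$ and functions $\varphi_i:V\to\mathbb R$ with $\varphi_i(s_i)\le\varphi_i(t_i)$ such that $\sum_e c(e)\ell(e)=y^*$ and

$$\sum_i d_i\Bigl[\varphi_i(t_i)-\varphi_i(s_i)-r_i\sum_{e=uv}\alpha(e)\bigl(|\varphi_i(u)-\varphi_i(v)|-\ell(e)\bigr)^+\Bigr]=1.\tag{5}$$

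For rational data they can be computed in polynomial time.

*Proof:* Let $D_i(\ell)$ be the minimum of $\sum_e\ell(e)|x(e)|$ over flows $x$ of value one from $s_i$ to $t_i$ with $|x|\le r_i\alpha$. By linear programming duality,

$$1/y^*=\max\Bigl\{\sum_i d_iD_i(\ell):\ell\ge0,\ \sum_ec(e)\ell(e)=1\Bigr\}.$$

By minimum cost flow duality, $D_i(\ell)$ is the maximum over $\varphi_i$ of the bracket in (5). A maximizer has $\varphi_i(s_i)\le\varphi_i(t_i)$ because $D_i(\ell)\ge0$. The joint maximization over $\ell$ and the $\varphi_i$ is a linear program. Multiply an optimal solution by $y^*$. □

## 3. Algorithm for Finding a Cut

We first outline the method. The level sets of $\varphi_i$ form a weighted family of cuts for commodity $i$. Choosing a cut for each commodity separately may cost $k$ times too much. We therefore confine the cuts to disjoint parts of the network and recurse. The bracket in (5) can be an arbitrarily small difference of two large terms, so we cannot afford to increase its negative term by any fixed factor.

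To confine the cuts, we choose one of them, the *pivot*, and uncross all the others against it while leaving the pivot unchanged. For a given pivot this can increase the negative term greatly. The main observation is that it causes no increase on average, when pivots are weighted in the same way as the cuts they act on.

The uncrossing of two cuts is that of Gomory and Hu [10], and the charging of deleted edges to volume comes from region growing [9], [15]. The averaging over pivots and the trimming in Section 3.2 are related to the random orders of [5] and the exponential radii of [4]. The subdivision of an edge into a deletable and an undeletable part was used in [3] and [11].

### 3.1. Systems of Cuts

The recursion works on the following objects. A *system* consists of:

- a finite set $U$;
- a graph $(U,B)$, whose edges we call *lines*, with capacities $c(e)>0$ and lengths $\ell(e)\ge0$;
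- the cut function $g$ of a second graph on $U$ with nonnegative edge weights;
- at most $k$ *items*. Item $j$ has two terminals in $U$, a weight $w_j>0$ and a finite family $\mu_j$ of *cuts*. A cut of $j$ is a subset of $U$ containing exactly one of its terminals, and it carries a positive *mass*.

In a system, $\delta(S)$ refers to the lines. For a family $\mu$, let $|\mu|$ be its total mass, let $\mu[e]$ be the mass of its members $S$ with $e\in\delta(S)$, and let $g(\mu)=\sum_S\operatorname{mass}(S)g(S)$. We require

$$\mu_j[e]\le\ell(e)\qquad\text{for every item }j\text{ and line }e.\tag{6}$$

We may replace a cut by its complement, or by two copies sharing its mass, without changing these quantities. The *volume* of a set of lines is the sum of $c(e)\ell(e)$ over it, and $W$ denotes the volume of $B$. A system is *rooted* if some element of $U$ is a terminal of every item.

Fix parameters $\varepsilon,\gamma>0$. A *resolution* of a system consists of a set $F\subseteq B$ and, for each item $j$, two families of cuts of $j$, the *settled* family $\sigma_j$ and the *deferred* family $\nu_j$, such that

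$$|\sigma_j|+|\nu_j|=|\mu_j|,\qquad \sigma_j[e]=0\ \text{ and }\ \nu_j[e]\le\mu_j[e]\quad(e\in B\setminus F).$$

Its *excess* is

$$\sum_jw_j\bigl(g(\sigma_j)+g(\nu_j)-g(\mu_j)\bigr)+\gamma\,c(F).$$

We seek a resolution with small excess and small deferred masses. Three operations are used.

*Sorting.* Complement members of $\mu_j$ so that all contain the same terminal. Let $\psi(u)$ be the mass of the members containing $u$. Replace $\mu_j$ by the sets $\{u:\psi(u)>\theta\}$ for $0\le\theta<|\mu_j|$, the mass of a set being the length of its interval of $\theta$. The new family is a chain of cuts of $j$ with the same total mass. It separates any $u,u'$ with mass $|\psi(u)-\psi(u')|$, which is at most the former mass. Hence neither $g(\mu_j)$ nor any $\mu_j[e]$ increases.

*Collapsing.* Let $\mu$ be a nonempty family of cuts of an item of weight $w$, and let $B'\subseteq B$. Averaging by mass shows that some member $S$ satisfies

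$$w\bigl(|\mu|g(S)-g(\mu)\bigr)+\gamma\,c(\delta(S)\cap B')\le\frac{\gamma}{|\mu|}\sum_{e\in B'}c(e)\mu[e].\tag{7}$$

To collapse $\mu$ on $B'$ is to replace all its members by this $S$ and to add $\delta(S)\cap B'$ to $F$.

*Uncrossing.* Call two cuts $S,T$ *mutual* if each separates the terminals of the other. In particular, cuts of the same item are mutual. For mutual cuts put $T_S=S$ and $S_T=T$.

If $S,T$ are not mutual, there are sides $A\in\{S,U\setminus S\}$ and $A'\in\{T,U\setminus T\}$ such that $A\cup A'$ contains the terminals of both. Indeed, suppose that $S$ does not separate the terminals of $T$. Take for $A$ the side containing them, and for $A'$ the side containing the terminal of $S$ outside $A$. Fix one such choice for each unordered pair of non-mutual cuts, and put

$$T_S=A\setminus A',\qquad S_T=A'\setminus A.$$

**Proposition 4.** The set $T_S$ separates the terminals of $T$, we have $\delta(T_S)\subseteq\delta(S)\cup\delta(T)$, and

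$$g(T_S)+g(S_T)\le g(S)+g(T).\tag{8}$$

If the system is rooted and $S,T$ are not mutual, then $A$ is the side of $S$ containing the terminal of $T$ other than the root.

*Proof:* The mutual case is immediate. Otherwise, one terminal of $T$ lies in $A'$ and the other lies in $A\setminus A'$. The inclusion is clear, and (8) is the standard inequality $g(A\setminus A')+g(A'\setminus A)\le g(A)+g(A')$ for cut functions.

For the last assertion, let $o$ be the root and $u$ the other terminal of $T$. The set $A$ contains at least one of $u,o$, so we are done if $S$ does not separate them. If it does, then $T$ does not separate the terminals of $S$. One of these is outside $A$, so both are in $A'$. Thus $o\in A'$ and $u\notin A'$, whence $u\in A$. □

### 3.2. Decomposition of a System

For $u\in U$ let $\omega(u)$ be half the volume of the lines incident with $u$. Then $\omega(U)=W$, and the set $B[X]$ of lines inside $X$ has volume at most $\omega(X)$.

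Sort each family. Its members $S$ with $\omega(S)\le W/2$ form a chain, and the complements of its other members form a second chain. We call these two chains the *strands* of the item, and represent its cuts by their members. There are at most $2k$ strands. The set which represents a cut at this moment is called its *origin*. Every origin has $\omega$-value at most $W/2$.

The algorithm maintains a set $F$ of lines and a partition of $U$ into a *center* $R$, possibly empty, and *leaves*. Each cut is *active*, *parked*, *settled* or *deferred*. The following invariant will hold:

$$\text{an active cut splits no leaf, and it agrees with its origin on }R.\tag{9}$$

To *pivot* on an active cut $S$, treat every active cut $T$, including $S$, as follows.

- If $S,T$ are mutual, replace $T$ by $S$ and declare it settled.
- Otherwise, if $A=S$, replace $T$ by $T_S\subseteq S$ and declare it parked.
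- Otherwise, $T_S$ is $T\setminus S$ or the complement of $T\cup S$. Replace $T$ by $T\setminus S$ or $T\cup S$, respectively, and keep it active.

Then add $\delta(S)\cap B[R]$ to $F$, make $S$ a leaf in place of the leaves it contains, and replace $R$ by $R\setminus S$. This preserves (9).

For a cut $T$ of item $j$, write $\pi(T)=w_j\operatorname{mass}(T)$. An active cut $S$ is *profitable* if

$$\sum_{T\text{ active}}\pi(T)\bigl(g(T_S)-g(T)\bigr)+\gamma\,c(\delta(S)\cap B[R])\ \le\ \frac{3\gamma}{\varepsilon}\sum_{e\in B[R],\ e\cap S\ne\emptyset}c(e)\ell(e).\tag{10}$$

When no cut is profitable, we defer some cuts according to a clock. Put $K=\lceil\log_2k\rceil$. For a strand of an item of weight $w$, let $\tau=1/(2^{K+1}\varepsilon w)$. Its period $0$ is $[0,\tau]$, and its period $p$ is $[2^{p-1}\tau,2^p\tau]$ for $1\le p\le K+2$. Each period is at most twice as long as the preceding one, and the last has length $1/(\varepsilon w)$.

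**Algorithm 3.1:**

**Step 1:** Form the strands and make all cuts active. Put $R=U$ and $F=\emptyset$, and set the clock to $0$.

**Step 2:** If no cut is active or $\omega(R)\le3W/4$, stop. If some cut is profitable, pivot on it and repeat Step 2.

**Step 3:** Advance the clock to the next instant at which a period ends. For each strand whose period ends then, do (3.1) and (3.2). Go to Step 2.

(3.1): Defer active cuts of the strand of total mass $\varepsilon$, taking those with the largest origins first and dividing a cut if necessary. If less mass is active, defer all of it.

(3.2): If this was the last period of the strand, consider its remaining active cuts. If their mass is at most $\varepsilon$, defer them. Otherwise collapse them on $B[R]$ and declare them settled.

A pivot settles all active cuts of its own item, so there are at most $k$ pivots. Step 3 is executed at most $2k(K+3)$ times. Let $\mu_j'$ be the family of all cuts of item $j$ at termination. Clearly $|\mu_j'|=|\mu_j|$.

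**Proposition 5.** At termination the following hold.

(i) Every line joining two parts of the partition is in $F$. Every settled cut $S$ has $\delta(S)\subseteq F$. For $e\notin F$ we have $\mu_j'[e]\le\mu_j[e]$.

(ii) Every parked cut is contained in a leaf. Every leaf $X$ has $\omega(X)\le3W/4$. If an active cut remains, then $\omega(R)\le3W/4$.

(iii) The deferred mass of each item is at most $b\varepsilon$.

(iv) If the system is rooted, the cuts of an item that are neither settled nor deferred are all active, or are all parked in the same leaf.

(v) $\displaystyle\sum_jw_j\bigl(g(\mu_j')-g(\mu_j)\bigr)+\gamma\,c(F)\le4\gamma W/\varepsilon$.

*Proof:* By (9), a line cut by an active set lies in $B[R]$ or joins two parts. By induction, therefore, $\delta(S)\subseteq F$ after a pivot on $S$ or a collapse to $S$. Together with Proposition 4 this gives (i).

A parked cut lies in the leaf created when it is parked, and leaves only grow by merging. Before any pivot we have $\omega(U\setminus R)<W/4$, and by (9) the pivot removes $\omega$-value at most $W/2$ from $R$. This and the stopping rule give (ii).

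A strand defers mass at most $(K+4)\varepsilon$, which gives (iii). In a rooted system, Proposition 4 shows that a pivot uses the same side $A$ for all cuts of an item that it does not settle. This gives (iv).

We turn to (v). Sorting does not increase its left side. A pivot increases it by at most the left side of (10), and the lines counted on the right side of (10) then leave $B[R]$ forever. So the pivots contribute at most $3\gamma W/\varepsilon$. It remains to bound the collapses.

At any time, for $e\in B[R]$, let $P_e$ be the sum of $\pi(S)$ over the active cuts containing exactly one end of $e$. Let $Q_e$ be the same sum over the active cuts containing at least one end. For other lines put $P_e=Q_e=0$. Integrating over the clock time of the whole run, define

$$P=\sum_ec(e)\int P_e\,dt,\qquad Q=\sum_ec(e)\ell(e)\int Q_e\,dt.$$

While the clock advances, (10) fails for every active $S$. By (8), with $S$ and $T$ ranging over the active cuts,

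$$\sum_{S,T}\pi(S)\pi(T)\bigl(g(T_S)-g(T)\bigr)=\frac12\sum_{S,T}\pi(S)\pi(T)\bigl(g(T_S)+g(S_T)-g(S)-g(T)\bigr)\le0 .$$

Multiply the negation of (10) by $\pi(S)$, sum over $S$ and integrate. We obtain

$$P\ge3Q/\varepsilon.\tag{11}$$

Next we bound $P$ from above. Consider a strand of an item of weight $w$, and one of its periods, of length $\Lambda$. Suppose that, at some moment after (3.1) has been done for this period, an active cut $T$ of the strand cuts a line $e\in B[R]$. Then (3.1) deferred the full mass $\varepsilon$. The cuts so deferred were active throughout the period, and their origins contain that of $T$. Since $R$ only shrinks, (9) shows that throughout the period $e$ belonged to $B[R]$ and each of these cuts contained an end of $e$. Hence

$$\text{this strand contributes at least }w\varepsilon\Lambda\text{ to }\textstyle\int Q_e\,dt\text{ during this period.}\tag{12}$$

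By (6) and (9), the strand contributes at most $2w\ell(e)\Lambda$ to $\int P_e\,dt$ during the following period. If that contribution is positive, (12) applies. It is therefore at most $2\ell(e)/\varepsilon$ times the contribution in (12). The periods numbered $0$ together contribute at most $2k\,\ell(e)/(2^{K+1}\varepsilon)\le\ell(e)/\varepsilon$. Consequently

$$P\le W/\varepsilon+2Q/\varepsilon,$$

and (11) yields $Q\le W$.

Finally, a family $\mu$ collapsed in (3.2) has mass greater than $\varepsilon$. By (7), its collapse contributes to (v) at most $\gamma/\varepsilon$ times the volume of the lines $e\in B[R]$ with $\mu[e]>0$. For each such line, (12) applies to the last period of the strand, where $w\varepsilon\Lambda=1$. So all collapses together contribute at most $\gamma Q/\varepsilon\le\gamma W/\varepsilon$. □

The active and parked cuts are passed to smaller systems. For the center, contract each leaf to one element, and keep the active cuts and the lines $B[R]\setminus F$. For a leaf $X$, contract $U\setminus X$ to one element, and keep the cuts parked in $X$ and the lines $B[X]\setminus F$. The terminals and the function $g$ are those induced by the contraction, and the weights are unchanged. Items without cuts, and systems without items, are dropped.

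By Proposition 5, these systems satisfy (6). Each has volume at most $3W/4$, and their volumes sum to at most $W$.

Resolutions of these systems combine with the output of Algorithm 3.1 into a resolution of the original system. To see this, undo the contractions. A cut coming from one part cuts no line inside another part, and all lines between parts are in $F$. The required properties then follow from Proposition 5(i). The excess of the combination is at most $4\gamma W/\varepsilon$ plus the sum of the excesses. The same is true if the items of a part are divided into two groups which are resolved separately.

### 3.3. The Case When the Items Have a Common Terminal

**Proposition 6.** For every integer $q\ge0$, a rooted system with $n\le k$ items has a resolution with deferred mass at most $(q+1)b\varepsilon$ for each item and excess at most

$$\frac{\gamma W}{\varepsilon}\bigl(4q+n(3/4)^q\bigr).$$

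*Proof:* For $q=0$, defer each family of mass at most $\varepsilon$. Collapse every other family on $B$ and settle it. By (6) and (7), the excess is at most $n\gamma W/\varepsilon$. This step does not use the root.

For $q\ge1$, apply Algorithm 3.1. Each smaller system is rooted at the image of the root, and we resolve it with parameter $q-1$. By Proposition 5(iv), an item occurs in at most one of them, which gives the bound on its deferred mass. The volumes $W_X$ and the numbers of items $n_X$ of these systems satisfy $\sum W_X\le W$ and $\sum n_XW_X\le\frac34nW$. The bound on the excess follows. □

### 3.4. General Case

In a general system an item may be divided among three parts. The pieces in two of them are rooted, however, and this prevents exponential growth.

**Proposition 7.** Every system has a resolution with deferred mass at most $ab\varepsilon$ for each item and excess at most $2a\gamma W/\varepsilon$.

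*Proof:* We show by induction on $q$ that a system with $n\le k$ items has a resolution with deferred masses at most $(q+1)^2b\varepsilon$ and excess at most

$$\frac{\gamma W}{\varepsilon}\Bigl(2q(q+1)+(2q+1)\,n(3/4)^q\Bigr).\tag{13}$$

The case $q=0$ was treated in Proposition 6.

For $q\ge1$, apply Algorithm 3.1. An item with a cut parked in a leaf $X$ has a terminal in $X$. Divide the items of $X$ into those with one terminal in $X$ and those with two. The first group is rooted at the contracted set $U\setminus X$, and we resolve it by Proposition 6 with parameter $q-1$. We resolve the second group, and the system of the center, by induction.

An item with both terminals in one leaf has no active cut and no cut parked in another leaf. Hence every item enters at most one system treated by induction and at most two treated by Proposition 6. Its deferred mass is at most $(1+q^2+2q)b\varepsilon$.

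The systems of either kind have total volume at most $W$, and each has volume at most $3W/4$. So the excess is at most $\gamma W/\varepsilon$ times

$$4+2(q-1)q+4(q-1)+\bigl((2q-1)+2\bigr)n(3/4)^q,$$

which gives (13).

Now take $q=\lceil\log_{4/3}k\rceil$. Then $n(3/4)^q\le1$ and $2q(q+1)+2q+1\le2(q+1)^2=2a$. □

We return to Problem (P). Fix any $z>\rho y^*$. We shall find $F$ with $c(F)<zL(F)$.

Take $\ell$ and $\varphi_i$ from Proposition 3. Subdivide each edge $e=uv$ by a new vertex $x_e$, naming the ends $u,v$ arbitrarily, and let $U$ be the enlarged vertex set. The half $ux_e$ is a line with capacity $c(e)$ and length $\ell(e)$, and we identify it with $e$. The half $x_ev$ is an edge of the second graph with weight $\alpha(e)$. This defines $g$.

Suppose that $S\subseteq U$ separates $s_i$ from $t_i$ and cuts only lines of $F$. If $S$ separates the ends of an edge $e=uv\notin F$, it separates $x_e$ from $v$. Therefore

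$$g(S)\ge\lambda_i(F).\tag{14}$$

Let $\varphi_i(x_e)$ be the point of $[\varphi_i(u)-\ell(e),\varphi_i(u)+\ell(e)]$ nearest to $\varphi_i(v)$. Item $i$ has terminals $s_i,t_i$ and weight $w_i=zd_ir_i$. Its family $\mu_i^0$ consists of the sets $\{x:\varphi_i(x)\le\theta\}$ for $\varphi_i(s_i)\le\theta<\varphi_i(t_i)$, with lengths of intervals as masses. Then (6) holds, $|\mu_i^0|=\varphi_i(t_i)-\varphi_i(s_i)$, and

$$g(\mu_i^0)\le\sum_{e=uv}\alpha(e)\bigl(|\varphi_i(u)-\varphi_i(v)|-\ell(e)\bigr)^+.$$

For a list $\mu=(\mu_i)$ of families, define

$$\operatorname{val}(\mu)=\sum_i\bigl(zd_i|\mu_i|-w_i\,g(\mu_i)\bigr).$$

By (5), $\operatorname{val}(\mu^0)\ge z$. Put $\Delta_p=2^{-p}\max_i|\mu_i^0|$, and let $N$ be the least nonnegative integer with

$$z\Delta_N\sum_id_i<z-\rho y^*.\tag{15}$$

**Algorithm 3.2:**

**Step 1:** Put $F^{-1}=\emptyset$. Do Steps 2–4 for $p=0,\dots,N-1$.

**Step 2:** Keep the lines outside $F^{p-1}$. Call such a line *short* if $\ell(e)\le\Delta_p/(4m)$. Set aside all members of the families $\mu_i^p$ that cut a short line. Put $\ell_p(e)=0$ for short lines, and $\ell_p(e)=\min(\ell(e),\Delta_p)$ for the others.

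**Step 3:** Apply Proposition 7 to the remaining cuts, with lengths $\ell_p$ and with $\varepsilon=\Delta_p/(4ab)$ and $\gamma=2\Delta_p$. Let $F_p,\sigma^p,\nu^p$ be the resolution.

**Step 4:** Put $F^p=F^{p-1}\cup F_p$. Let $\mu_i^{p+1}$ consist of $\nu_i^p$ and the cuts of item $i$ set aside in Step 2.

**Step 5:** Return a set $F^p$ with $c(F^p)<zL(F^p)$.

*Proof of Theorem 2:* We first check by induction that

$$|\mu_i^p|\le\Delta_p,\qquad \mu_i^p[e]\le\ell(e)\quad(e\notin F^{p-1}).$$

These inequalities imply that the system in Step 3 satisfies (6). For each item, Step 2 sets aside mass at most $\Delta_p/4$, and Step 3 defers at most $\Delta_p/4$. This gives the first inequality for $p+1$. The second follows from the definition of a resolution.

Let $W_p$ be the volume of the system in round $p$. For a fixed line $e$, the rounds with $\Delta_p\le\ell(e)$ contribute at most $2\ell(e)$ to $\sum_p\ell_p(e)$. There are at most $\lceil\log_2m\rceil+2$ rounds with $\ell(e)<\Delta_p<4m\ell(e)$, each contributing at most $\ell(e)$. The other rounds contribute nothing. Hence

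$$\sum_pW_p\le(\lceil\log_2m\rceil+4)\,y^*.\tag{16}$$

The excess in round $p$ is at most $16a^2bW_p$. Since the mass of each item is preserved,

$$\operatorname{val}(\mu^p)\le\operatorname{val}(\mu^{p+1})+\operatorname{val}(\sigma^p)-2\Delta_pc(F_p)+16a^2bW_p.\tag{17}$$

The members of $\sigma_i^p$ cut only lines of $F^p$, and $|\sigma_i^p|\le\Delta_p$. So (14) gives $\operatorname{val}(\sigma^p)\le\Delta_p\,zL(F^p)$.

Suppose that Step 5 finds no set. Then

$$\sum_p\operatorname{val}(\sigma^p)\le\sum_p\Delta_pc(F^p)\le\sum_p2\Delta_pc(F_p).$$

Summing (17) and using (16) and (15), we get

$$z\le\operatorname{val}(\mu^0)\le\operatorname{val}(\mu^N)+\rho y^*\le z\Delta_N\sum_id_i+\rho y^*<z,$$

a contradiction. Thus $y^\circ<z$ for every $z>\rho y^*$. With Proposition 1 this proves the inequalities of the theorem.

For the complexity, let the data be rational and take $z=2\rho y^*$. Then $N$ is polynomial in the input size. In each round an item occurs in at most $a$ systems of the recursion. In each of them, sorting leaves the item at most $|U|$ cuts, and Algorithm 3.1 makes polynomially many steps. Pivots and collapses are found by testing (10) and (7) for every candidate. All masses are integer combinations of the initial masses and of $\Delta_N/(4ab)$, and are at most $\Delta_0$. So all numbers have polynomial size, and the running time is polynomial. □

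## 4. Consequences and Examples

Regard $\alpha$ as a second capacity function. Then $\lambda_i(F)$ is the maximum flow value between $s_i$ and $t_i$ after $F$ has been removed. At the smallest feasible rates, Theorem 2 becomes a statement about choosing maximum flows that overlap little.

**Corollary 8.** Let $w_1,\dots,w_k>0$, and suppose that

$$\sum_iw_i\bigl(\lambda_i(\emptyset)-\lambda_i(F)\bigr)\le c(F)\qquad\text{for all }F\subseteq E.$$

Then there are maximum flows $x_i$ from $s_i$ to $t_i$ in the undirected network $(G,\alpha)$ with $\sum_iw_i|x_i(e)|\le\rho\,c(e)$ for all $e$. The hypothesis is necessary for the same conclusion with $\rho$ replaced by $1$.

*Proof:* Discard the pairs with $\lambda_i(\emptyset)=0$. Put $d_i=w_i\lambda_i(\emptyset)$ and $r_i=1/\lambda_i(\emptyset)$. The hypothesis says that $y^\circ\ge1$, so $y^*\ge1/\rho$. For an optimal solution of (P), take $x_i=f_i/(y^*w_i)$. This flow has value $\lambda_i(\emptyset)$, and (3) gives $|x_i|\le\alpha$. The bound on the load follows from (2). Necessity follows from Proposition 1. □

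**Corollary 9.** Let $\alpha\equiv1$ and $r_i=1/h$ for a positive integer $h$. Let $v^*$ be the largest total value of balanced flows satisfying (2), the individual values being free. Every $h$-route cut has capacity at least $v^*/h$, and some $h$-route cut has capacity at most $2\rho(1+\ln k)v^*$. For rational capacities such a cut can be found in polynomial time.

*Proof:* The lower bound follows from (4). For the upper bound, say that $F$ *blocks* $i$ if $\lambda_i(F)<h$. Let $I$ be the set of commodities not yet blocked, and give them unit demands. Their optimal value in (P) is at most $v^*/|I|$. Theorem 2 gives a set $F$ with $L(F)>0$ and $c(F)\le2\rho v^*L(F)/|I|$, and $L(F)$ is at most the number of members of $I$ blocked by $F$. Remove these members and repeat. The union of the sets found has capacity at most $2\rho v^*(1+\frac12+\dots+\frac1k)$. □

Two examples explain the form of the cut condition.

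**Example 1.** Take one commodity with unit demand and rate $1/h$. If its terminals are joined by $h$ parallel edges of capacity $1$, then $y^*=h$. If they are joined by $2h$ parallel edges of capacity $1/(h+1)$, then $y^*=2h/(h+1)<2$. The minimum $h$-route cut has capacity $1$ in both networks, whereas $y^\circ=y^*$ in both.

**Example 2.** Let $G$ be a cycle with $k\ge3$ edges of capacity $1$. Give each pair of adjacent vertices a commodity with unit demand and rate $1/2$. Every commodity must put half of its flow on every edge, so $y^*=2/k$. Any one vertex partition separates as many pairs as it cuts edges, and cuts at least two edges. It can therefore pass the flows of these pairs, at the required rate, even for $y=1$. In contrast, a set $F$ consisting of one edge has $L(F)=k/2$ and gives the exact value. It is thus essential that each commodity may complete the common set $F$ to a cut of its own.

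If $r_i\alpha(e)\ge1$ for all $i$ and $e$, then (P) is the ordinary concurrent flow problem, so the factor in Theorem 2 cannot be reduced below order $\log k$ [15]. We have not determined its optimal order. The proof uses the proportionality of the rates in (8), where all commodities share one function $g$. For this reason it does not cover the additive terms $\beta(a)$ allowed in [18].
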